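# Replica symmetry breaking without hardness, on a tree and in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been suggested that an optimization problem whose random version breaks replica symmetry cannot be solvable in polynomial time. We give a counterexample. Minimum-cost labelling of a tree is solved exactly by dynamic programming, yet it has an ensemble of polynomial size with one-step replica symmetry breaking and Poisson–Dirichlet weights at all low temperatures. This persists in every external field below a prescribed bound that is chosen independently of the instance.

We then carry the mechanism to two dimensions. We construct a random system of hard plaquette constraints on $\mathbb Z^2$ with the same one-step breaking along a sequence of nested squares. The breaking survives every sufficiently weak finite-range perturbation independent of the constraints, including bounded random fields of fixed strength on all spins. Both ensembles are designed, and the planar constraints are hierarchical and strongly correlated. Nothing is claimed about the Edwards–Anderson model.

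## 1 Does glassy mean hard?

Think of a firm whose offices are arranged in a tree. Each office must pick a plan from a list, each plan has a cost, and it must be compatible with the plan of the office above. Finding the cheapest choice is a combinatorial optimization problem (COP), which we call *tree labelling*. It is in P: working up from the leaves, one records for each plan the cheapest way to complete it below. The same recursion gives the partition function and exact Gibbs samples.

One does not expect a spin glass to hide in such a problem. Di Gioacchino [1, Sec. 2.4.1] observes that no problem in P is known to show replica symmetry breaking (RSB), and speculates that RSB is tied to NP-hardness. He points out that XORSAT [2] is not a counterexample, because its thermodynamics describes the optimization version, which is NP-hard. A second question runs through his thesis: how much of the mean-field picture survives in a space of finite dimension? We use one mechanism to address both.

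### 1.1 What should count as RSB?

Consider a sequence of random Gibbs measures on $\{-1,1\}^N$, with $N\to\infty$. Draw two replicas and let $R=N^{-1}\sum_i\sigma_i^1\sigma_i^2$ be their overlap.

For $0<m<1$, let $(\tau_\alpha)$ be a Poisson process on $(0,\infty)$ with intensity $t^{-2}dt$, and put $\mathsf S=\sum_\alpha\tau_\alpha^{1/m}$. The Poisson–Dirichlet law $\mathrm{PD}(m)$ is the law of the weights $W_\alpha=\tau_\alpha^{1/m}/\mathsf S$ in decreasing order. It satisfies $\mathbb E\sum_\alpha W_\alpha^2=1-m$ [3, Ch. 2].

**Definition.** The sequence has *1RSB with parameter $m$ and gap $\Delta>0$* if there are a partition of the configurations into classes and deterministic numbers $q_0(N),q_1(N)$ such that:

1. the ordered Gibbs weights of the classes converge in law, in $\ell^1$, to $\mathrm{PD}(m)$;
2. $R-q_s\to0$ in probability, where $s=1$ if the replicas belong to the same class and $s=0$ otherwise;
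3. $\liminf(q_1-q_0)\ge\Delta$.

This is the structure of the random energy model (REM) [4]. Along subsequences where $q_0,q_1$ converge, the overlaps converge to those of a one-level Ruelle cascade. They are therefore ultrametric, not self-averaging, and obey the Ghirlanda–Guerra identities, with averaged law $m\delta_{q_0}+(1-m)\delta_{q_1}$ [3, Ch. 2].

The definition alone is easy to imitate: take a REM on $\log N$ bits and copy each bit many times. A random field of fixed strength exposes the imitation. It shifts the free energies of different states by amounts of order $\sqrt N$, as in the Imry–Ma argument [5], and one state wins. We therefore ask for RSB that *survives a perturbation of fixed strength acting on every spin*, in the spirit of stochastic stability [6].

### 1.2 Two theorems

**Theorem 1.** Fix $\beta_0>1$ and $h_0>0$. There are $\Delta>0$ and, for an infinite sequence of $N$, an ensemble of tree labelling instances with the following properties.

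* A labelling consists of $N$ spins, with $O(\log N)$ spins at each node. For every instance and every external field, the ground state, the partition function and an exact Gibbs sample can be computed with $N^{O(1)}$ arithmetic operations.
* Let $\mathcal H$ be the cost. For every $\beta\ge\beta_0$ and all deterministic fields with $\max_i|h_i|\le h_0$, the Gibbs measure of $\mathcal H-\sum_i h_i\sigma_i$ at inverse temperature $\beta$ has 1RSB with parameter $1/\beta$ and gap $\Delta$.

For the second theorem, put $B$ Ising spins on each edge of $\mathbb Z^2$. A *plaquette constraint* is a set of allowed values for the $4B$ spins around a face. For a square $\Lambda$, the configuration space consists of the spins on edges of $\Lambda$, subject to the constraints of the faces of $\Lambda$. Distances are in the sup norm.

**Theorem 2.** Fix a rational $m\in(0,1)$. There are an integer $B$, a number $\Delta>0$, squares $\Lambda_J\uparrow\mathbb Z^2$ and a random family of plaquette constraints on $\mathbb Z^2$ such that, for every $r\ge1$, there is $\varepsilon_0>0$ with the following property.

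For each $J$, let $V=\sum_{y\in\Lambda_J}V_y$ be deterministic, where $|V_y|\le\varepsilon_0$ and $V_y$ depends only on spins of $\Lambda_J$ within distance $r$ of $y$. Then the measure proportional to $e^{-V}$ on the configuration space of $\Lambda_J$ has 1RSB with parameter $m$ and gap $\Delta$.

If $V$ is a sum of one-spin terms, its minimum and its partition function can be computed with $\exp((\log N)^{O(1)})$ arithmetic operations, where $N$ is the number of spins.

Both theorems apply, by conditioning, to random perturbations independent of the instance. The numbers $q_0,q_1$ may depend on the perturbation.

### 1.3 Earlier work

Subag [7] and Montanari [8] find approximate ground states of certain full-RSB models in polynomial time. Li and Schramm [9] show that shortest paths in random graphs have an overlap gap; there the solutions have logarithmic length and only polynomially many are near-optimal. In Theorem 1 the algorithm is exact on all inputs, there are $e^{\Theta(N)}$ configurations, and the equilibrium state withstands an extensive perturbation.

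Whether short-range systems can have RSB is an old question [10]. Nontrivial overlap distributions are known in aperiodic systems [11], and White and Fisher [12] proposed a construction with infinitely many states. Chatterjee proved that the Ising ferromagnet in a Gaussian random field of fixed strength has no RSB [13]. He also proved that a field of order $N^{-1/2}$ produces a form of RSB with two states, for which the Ghirlanda–Guerra identities fail [14]. Recent work treats long-range interactions [15] and short-range vector spins in the limit of infinitely many components [16]. We know of no earlier finite-range system with finitely many states per site for which Poisson–Dirichlet weights are proved to survive a random field of fixed strength.

Several ingredients are borrowed. Our recursion is related to polymers on hierarchical lattices [17]. The closure of extreme-value laws under such recursions, and coalescence at a rate inverse to the logarithm of the population, appear in the solvable models of [18, 19]. To hide bits from the field we use $\mathbb Z_2$ gauge fields [20], and we multiply hidden bits in a way inspired by private circuits [21].

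The plan is the following.

* In Sec. 2 we describe the mechanism on an abstract tree.
* In Sec. 3 we deduce Theorem 1.
* In Sec. 4 we draw the tree in the plane and prove Theorem 2.
* In Sec. 5 we discuss what remains open.

The longer computations are in the appendices.

## 2 Cascades of random tables

The idea is simple. A node sends to its parent a list of partition functions, one for each value of a *key*. Fields may make the items of this list very different. The parent multiplies them by many heavy-tailed random numbers, and the largest products forget the original differences, apart from a common scale. The price is that two replicas going down the tree occasionally merge or split. We shall see that the probability of this at one node is at most a constant over the entropy of the key.

### 2.1 Keys, options and tables

Take a complete 4-ary tree with leaves at level $j_0$ and root $o$ at level $J$. A node at level $j$ has a key $u\in\{0,1\}^{w_j}$, where $w_j$ is nondecreasing. An internal node also has an *option* $c\in\{0,1\}^{k_j}$. We call $x=(u,c)$ its *word*.

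Each internal node $v$ carries disorder, independent from node to node, which determines a *table*. For every word the table has an entry $(U_v(x),A_v(x))$, uniformly distributed on $(0,1)\times\mathcal A$, where $\mathcal A=(\{0,1\}^{w_{j-1}})^4$. The disorder also determines nonempty finite sets $\mathcal Y_v(x)$.

A configuration of a leaf is a key $u$, with a deterministic weight $\mathcal W_v(u)>0$. A configuration $\omega$ of an internal node consists of a word $x=(u,c)$, a *counter* in $\mathcal Y_v(x)$, and configurations $\omega_1,\dots,\omega_4$ of the children whose keys form $A_v(x)$. Its weight is

$$
\mathcal W_v(\omega)=\frac{e^{\psi_v(\omega)}}{|\mathcal Y_v(x)|}\left(\frac{\nu_v(u)\kappa_v(c)}{U_v(x)}\right)^{1/m}\prod_{i=1}^4\mathcal W_{v_i}(\omega_i).\tag{1}
$$

Here $\nu_v,\kappa_v$ are deterministic positive probability vectors. The real function $\psi_v$ may depend on the disorder in the subtree of $v$, and on no other disorder. Counters and $\psi_v$ are needed only in Sec. 4.

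The *cascade measure* is $\mathcal W_o$, normalized. We keep $m$ fixed, let $J\to\infty$, and allow the other parameters to depend on $J$. We assume:

* **(C1)** Any three entries of a table are independent. For each fixed $n$ and large $J$, any $n$ entries of the root table are independent.
* **(C2)** $\max_c\kappa_v(c)\le2^{-5w_j}$, and $w_J\to\infty$.
* **(C3)** The entropy of $\nu_v$ is at least $H_j\ge2$. Moreover $\mathbb E\min(1,\|\psi_v\|_\infty)\le\eta_j$, with $\eta_J\to0$.

### 2.2 Two replicas go down the tree

Let $Z_v(u)$ be the total weight of the configurations of $v$ with key $u$, and let $\mu_v^u$ be the corresponding probability measure. Put

$$
\pi_v(u)=\frac{Z_v(u)^m}{\sum_{u'}Z_v(u')^m}.
$$

The *data* of $v$ are the disorder of its subtree and two configurations of $v$. We define two laws for them.

* Under $\mathbb P_v^1$, sample the disorder, one key $u\sim\pi_v$, and two independent configurations from $\mu_v^u$.
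* Under $\mathbb P_v^0$, sample the disorder, two independent keys from $\pi_v$, and independently one configuration for each key.

These laws reproduce themselves from one level to the next. Below, "within" refers to total variation distance.

**Lemma 1.** There is an absolute constant $C_0$ such that, for every internal node $v$ at level $j$ and $s\in\{0,1\}$, the law under $\mathbb P_v^s$ of the data of the four children is within

$$
\delta_j=\frac{C_0}{(1-m)H_j}+8\eta_j
$$

of $\bigotimes_i\mathbb P_{v_i}^s$.

Now sample the disorder and two replicas from the cascade measure. Let $\mathbb P^1$ and $\mathbb P^0$ be this law conditioned on the root words being equal or different, respectively.

**Lemma 2.** The ordered probabilities of the root words converge in law, in $\ell^1$, to $\mathrm{PD}(m)$. Under $\mathbb P^s$, the law of the data of the children of the root is within $o(1)$ of $\bigotimes_i\mathbb P_{o_i}^s$.

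Both lemmas are proved in Appendix A.

### 2.3 From replicas to overlaps

Put $j_*=J-\lfloor\sqrt J\rfloor$.

**Proposition 3.** Suppose that the Gibbs measure of a system of $N$ spins projects onto the cascade measure. Suppose there are constants $\gamma,\varrho>0$ and functions $M_1,\dots,M_N$ with values in $[-1,1]$ such that:

* **(a)** each nonzero $M_i$ is assigned to a node at level $j_*$ and depends only on its configuration and the disorder of its subtree, and no node receives more than $4^{j_*-J}N$ functions;
* **(b)** $R-\bar R\to0$ in probability, where $\bar R=N^{-1}\sum_iM_i^1M_i^2$ and superscripts denote replicas;
* **(c)** for at least $\varrho N$ indices, $M_i$ is a $\pm1$-valued function of the key of one leaf $v$, with variance at least $\gamma$ under $\pi_v$;
* **(d)** $\sum_{j_0<j<J}\delta_j\le\gamma/8$ and $\sum_{j_*<j<J}\delta_j\to0$.

Then the system has 1RSB with parameter $m$ and gap $\varrho\gamma/2$.

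*Proof.* Classify configurations by their root word. Lemma 2 gives property 1 of the definition.

Apply Lemma 2 and then Lemma 1 along the paths from the root to two distinct nodes $v,v'$ at level $j_*$. Under $\mathbb P^s$, the law of their data is within

$$
o(1)+2\sum_{j_*<j<J}\delta_j=o(1)
$$

of $\mathbb P_v^s\otimes\mathbb P_{v'}^s$, uniformly in $v,v'$. By (a), the variance of $\bar R$ under $\mathbb P^s$ is at most $4^{j_*-J}+o(1)$. With $q_s=\mathbb E^s\bar R$, property 2 follows from (b).

If $M_i$ is assigned to $v$, then

$$
(\mathbb E_v^1-\mathbb E_v^0)[M_i^1M_i^2]=\mathbb E\operatorname{Var}_{u\sim\pi_v}\!\big(\mu_v^u(M_i)\big)\ge0.
$$

Thus $(\mathbb E^1-\mathbb E^0)[M_i^1M_i^2]\ge-o(1)$, uniformly in $i$. For an index in (c), follow the path all the way to its leaf, where the variance above is at least $\gamma$. This gives the lower bound $\gamma-4\sum_{j_0<j<J}\delta_j-o(1)\ge\gamma/2-o(1)$. Averaging over $i$ proves property 3. ∎

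## 3 An easy problem with a glassy phase

We prove Theorem 1. Put $c_0=\log(1+e^{-2h_0})$ and $C_2=\lceil5\log2/c_0\rceil$. Take $j_0=0$ and

$$
w_j=w=C_1J,\qquad k_j=C_2w,
$$

where the integer $C_1$ is chosen below. Let all table entries be independent.

The spins are the bits of all keys and options, so

$$
N=w4^J+(1+C_2)w\,\frac{4^J-1}{3}.
$$

A labelling is allowed if the keys of the children of each internal node $v$ form $A_v(x_v)$. Its cost is

$$
\mathcal H=\sum_{v\text{ internal}}\log U_v(x_v).
$$

This is an instance of tree labelling with at most $2^{(1+C_2)w}=N^{O(1)}$ labels per node. Fields only change the costs of the labels, so the recursion of Sec. 1 proves the algorithmic statement. Real costs are not essential: rounding them to multiples of $N^{-2}$ changes the Gibbs measure by $o(1)$ in total variation.

At inverse temperature $\beta$, the Gibbs measure is a cascade with $m=1/\beta$, trivial counters and $\psi_v=0$. The vectors $\nu_v$ and $\kappa_v$ are proportional to $\exp\sum h_i\sigma_i$, summed over the bits of the key and of the option, respectively. At a leaf, $\pi_v$ has the same form.

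Under these product measures, each value of each bit has probability at most $e^{-c_0}$. Hence (C2) holds, and (C3) holds with $H_j=c_0w$ and $\eta_j=0$. Each leaf spin has variance at least $\gamma=\cosh^{-2}h_0$.

Set $M_i=\sigma_i$ for spins at levels at most $j_*$, and $M_i=0$ for the remaining $o(N)$ spins. Conditions (a)–(c) hold with $\varrho=3/(4+C_2)$. Finally,

$$
\delta_j\le\frac{C_0}{(1-1/\beta_0)\,c_0C_1J}.
$$

Condition (d) follows once $C_1$ is large in terms of $\beta_0$ and $h_0$. Proposition 3 completes the proof. ∎

The tree has logarithmic depth, and keys of logarithmic length suffice to keep the replicas apart. This is why the algorithm is polynomial.

## 4 From the tree to the plane

There are two obstacles in the plane. First, a table is too large to be stored near its node. We replace it by a small circuit, which is possible because (C1) asks for little independence.

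Second, a bit that travels a distance $L$ along a chain of spins feels a random field of order $\sqrt L$ and freezes. We must carry it in a form that the field cannot see.

### 4.1 How to hide a bit

We identify spins with elements of $\mathbb F_2$. For a function $\phi$ on sites, $d\phi$ is the sum of its values at the ends of an edge. For a function $a$ on edges, $da$ is its sum around a face. On a rectangle, $da=0$ if and only if $a=d\phi$ for some $\phi$.

A *wire* of width $\ell\ge2$ is built on a horizontal or vertical segment $P$ of sites. Its *collar* consists of the sites at distance $1,\dots,\ell-1$ from $P$, and its *exterior* of the sites at distance at least $\ell$. The wire has one spin $a(e)$ on each edge touching the collar. We put $a=0$ on other edges and impose $da=0$ on every face.

Suppose that the segment and the exterior each meet a square $\Lambda$ in a nonempty connected set. The solutions in $\Lambda$ are then exactly

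$$
a=d(z\mathbf 1_P+g),\tag{2}
$$

where $z\in\mathbb F_2$ and $g$ is an arbitrary function supported on the collar. Both are determined by $a$. We call $z$ the *value* of the wire, and the values of $g$ its *gauge bits*.

### 4.2 How to multiply hidden bits

An *equation* occupies a square $Q$ of side at least 2. It involves some horizontal wires, whose segments meet $Q$ in its bottom side, and some vertical wires, whose segments meet $Q$ in its left side. Their widths are at most the side of $Q$.

To obtain linear and constant terms, we add a dummy wire of each direction. These are defined only on $Q$, by (2) with $z=1$ and $g=0$, and have no spins. We want to impose

$$
\sum_{\alpha,\alpha'}p_{\alpha\alpha'}z_\alpha z_{\alpha'}=0,\tag{3}
$$

where $\alpha$ is horizontal, $\alpha'$ is vertical and $p_{\alpha\alpha'}\in\mathbb F_2$.

For functions $a,a'$ on edges, define on each face

$$
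a\cup a'=a(\text{bottom})\,a'(\text{right})+a(\text{left})\,a'(\text{top}).
$$

Put a new spin $b(e)$ on each edge of $Q$ not contained in its boundary, put $b=0$ on the boundary, and impose on each face of $Q$

$$
db=\sum_{\alpha,\alpha'}p_{\alpha\alpha'}\,a_\alpha\cup a_{\alpha'}.\tag{4}
$$

The product of the two dummies is supported on the lower-left face. We allow its coefficient, the constant term of (3), to be an additional *exposed spin* on the bottom edge of that face. All the conditions so far are plaquette constraints.

Consider finitely many wires and equations in $\Lambda$, with any unused spins left free. An *assignment* $z$ lists the values of the wires and exposed spins.

**Lemma 4.**

1. The allowed spin configurations project onto the assignments solving all equations (3). Every solution has the same number of preimages.
2. Let $\mathsf P_z$ be uniform on the preimages of $z$. The spins on two sets of edges with no common site are independent under $\mathsf P_z$. The marginal on a rectangle $S$ depends only on the wires whose collars meet $S$, the equations whose squares meet $S$, and the exposed spins in $S$.
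3. Suppose that $S$ contains no exposed spin and that its diameter is smaller than the widths of all those wires and the sides of all those squares. Then its marginal is the same for all solutions $z$.

*Proof.* For an edge $e=(y,y')$ directed right or up, put $(g\cup a)(e)=g(y)a(e)$ and $(a\cup g)(e)=a(e)g(y')$. If $da=0$, summing around a face gives

$$
d(g\cup a)=dg\cup a,\qquad d(a\cup g)=a\cup dg.
$$

Write (2) as $a_\alpha=a_\alpha^0+dg_\alpha$. Then on $Q$

$$
a_\alpha\cup a_{\alpha'}=a_\alpha^0\cup a_{\alpha'}^0+d\big(g_\alpha\cup a_{\alpha'}+a_\alpha^0\cup g_{\alpha'}\big).
$$

The first term equals $z_\alpha z_{\alpha'}$ on the lower-left face and vanishes elsewhere. The expression in parentheses vanishes on $\partial Q$, because $g_\alpha$ and $a_\alpha^0$ vanish on the horizontal sides, while $g_{\alpha'}$ and $a_{\alpha'}$ vanish on the vertical sides.

Summing (4) over the faces of $Q$ therefore gives (3). Conversely, when (3) holds, the solutions of (4) are exactly

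$$
b=\sum_{\alpha,\alpha'}p_{\alpha\alpha'}\big(g_\alpha\cup a_{\alpha'}+a_\alpha^0\cup g_{\alpha'}\big)+d\chi,\tag{5}
$$

where $\chi$ is an arbitrary function on the sites of $Q$ vanishing on $\partial Q$.

The preimages of $z$ are thus parametrized bijectively by the bits $g$, the bits $\chi$ and the unused spins. This proves part 1. In (2) and (5), the spin on an edge uses only the bits at its two ends, which proves part 2.

For part 3, consider first a wire. The rectangle $S$ cannot meet both its segment and its exterior. If it misses the segment, $a|_S$ does not involve the value of the wire. If it misses the exterior, add that value to the potential $z\mathbf 1_P+g$ on $S$. This leaves $a$ unchanged, makes the potential zero on $P$, and leaves it uniform on the collar. In both cases $a|_S$ has the law corresponding to value zero. Different wires are independent.

Now condition on all wire spins. The rectangle $S\cap Q$ meets $\partial Q$ in a connected or empty set. Hence every function on its edges that is closed ($da=0$) and vanishes on $\partial Q$ is the restriction of some $d\chi$. By (5), $b|_{S\cap Q}$ is uniform among all solutions of the constraints inside $S\cap Q$, independently for different equations. These constraints involve only the wire spins in $S$ and the fixed coefficients. ∎

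### 4.3 Drawing the tree

Fix a large $j_0$, to be chosen in terms of $m$. Leaves have keys of one bit. For $j>j_0$, take $w_j=j^2$ and $k_j=5w_j$.

**The tables.** At each level-$j$ node choose an independent uniform polynomial of degree less than $j$ over the field with $2^{12w_j}$ elements. Identify words with distinct field elements. The values of the polynomial at any $j$ words are independent and uniform, by interpolation.

Use $8w_j$ bits of the value at $x$ to define an integer $I_v(x)\in\{1,\dots,2^{8w_j}\}$, and $4w_{j-1}$ further bits to define $A_v(x)$. Let

$$
\mathcal Y_v(x)=\Big\{1,\dots,\big\lfloor(2^{16w_j}/I_v(x))^{1/m}\big\rfloor\Big\}.
$$

For the analysis only, add to the disorder independent uniform variables $U'_v(x)\in(0,1)$, and put $U_v(x)=2^{-8w_j}(I_v(x)-U'_v(x))$. Then (C1) holds. With probability at least $1-2^{-w_j}$, all $2^{6w_j}$ words have $I_v(x)>2^{w_j}$. On this event

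$$
\psi_v^{\rm round}(x):=\log\Big(|\mathcal Y_v(x)|\,\big(2^{-8w_j}U_v(x)\big)^{1/m}\Big)=O_m(2^{-w_j})\tag{6}
$$

uniformly in $x$.

**The circuits.** Since $m$ is rational, membership in $\mathcal Y_v(x)$ is an inequality between fixed powers of integers. There is therefore a circuit with at most $n_j=j^{C(m)}$ gates that reads a word and a counter, checks the counter, and outputs $A_v(x)$.

We use input, constant, copy, XOR and AND gates. Each has at most three incident connections and imposes at most two equations of degree at most two on their bits. The result of the check is forced to equal 1. The wiring is deterministic; the coefficients of the polynomial enter through constant gates.

Connect the outputs to the key inputs of the children. A leaf has a single gate, which equates its key to an exposed spin. If the key of the root is left free, the solutions of these equations correspond bijectively to the configurations of the cascade.

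**The blocks.** Put $\ell_j=j^2$ and $t_j=10n_j\ell_j$. A level-$j$ node $v$ receives a square block $\Lambda_v$ of side $L_j$, where

$$
L_{j_0}=3t_{j_0},\qquad L_j=2L_{j-1}+3t_j.
$$

The blocks of its children form a $2\times2$ array. They are separated by a central cross of width $t_j$ and surrounded by a frame of width $t_j$. The sequence $2^{-j}L_j$ increases to a finite limit, bounded in terms of $m$ alone. Continue the construction upward forever, and let $\Lambda_J$ be the block of the level-$J$ ancestor of a fixed leaf. The frames ensure that $\Lambda_J\uparrow\mathbb Z^2$.

Place the $i$-th gate of $v$ at displacement $(i\ell_j,i\ell_j)$ from the centre of $\Lambda_v$. Its equations occupy the square of side $\ell_j$ with that lower-left corner.

Draw each connection as a vertical wire followed by a horizontal wire. For a connection between levels, start at the parent. Both wires have width $\ell_{j'}$, where $j'$ is the lower level of the two gates. An equation on a square of side $\ell_{j'}$ at the bend makes their values equal. Extend the segments to contain the required sides of the squares at their ends.

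Finally, at each level-$j$ gate, give every incident wire a perpendicular copy of width $\ell_j$, built on the left or bottom side of the gate's square and tied to the original by an equation. Every gate equation can now be written in the form (3).

A connection from $v$ to a child runs in the vertical arm of the cross of $v$, then in the horizontal middle strip of the child's block. It never meets the block of a grandchild. Consequently:

> **(G)** If $v$ is the lowest node whose block contains a site, every collar or equation square containing that site belongs to a gate of $v$ or to a connection incident to a gate of $v$.

Gates have bounded degree, and the spacing between their rows and columns is at least the width of the wires running along them. By (G), a bounded number of objects cover each site. Hence a fixed number $B$ of spins per edge suffices.

When we restrict the constraints to a block $\Lambda_v$, only the wires carrying the key of $v$ are cut. They enter through one side and end near the centre, so (2) still applies and the key is free. By Lemma 4, the marginal of $\mathsf P_z$ on $\Lambda_v$ is determined by the configuration of $v$ and the disorder of its subtree.

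### 4.4 Turning on the perturbation

Work in $\Lambda=\Lambda_J$. By Lemma 4, the Gibbs weight of a solution $z$ is proportional to $\mathsf E_ze^{-V}$. For $X\subset\Lambda$, let $S(X)$ be the smallest rectangle containing all sites of $\Lambda$ within distance $r$ of $X$. The following standard estimate is proved in Appendix B.

**Lemma 5.** Given $r$ and $\varepsilon_1>0$, if $\varepsilon_0$ is small enough, then

$$
\log\mathsf E_ze^{-V}=\sum_X\Phi_z(X).
$$

Here $\Phi_z(X)$ is a fixed function of the marginal of $\mathsf P_z$ on $S(X)$. It is bounded in absolute value by a number $\varphi(X)$ independent of that marginal, and for every site $y$

$$
\sum_{X\ni y}\varphi(X)\,e^{\operatorname{diam}S(X)}\le\varepsilon_1.\tag{7}
$$

Under the measure proportional to $e^{-V}\mathsf P_z$, two spins at distance $D$ have covariance at most $Ce^{-D}$ in absolute value. If a spin lies in a square $\Lambda'\subset\Lambda$ at distance $D$ from its boundary, its mean is within $Ce^{-D}$ of a function of the marginal of $\mathsf P_z$ on $\Lambda'$. The constant $C$ does not depend on $J$ or $z$.

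*Proof of Theorem 2.* Take $\varepsilon_1=(L_{j_0}+1)^{-2}$. Assign each set $X$ to the lowest node $v$ with $S(X)\subset\Lambda_v$. Then $\Phi_z(X)$ depends only on the configuration of $v$ and the disorder of its subtree.

Suppose that $v$ is internal, at level $j$, and that $\operatorname{diam}S(X)<(j-2)^2$. Since $S(X)$ is not contained in a child's block, it cannot cross that child's frame. It therefore meets no grandchild's block. It contains no exposed spin either, since these lie near the centres of the leaf blocks. By (G), all objects meeting it have width or side at least $(j-2)^2$. Lemma 4(3) shows that $\Phi_z(X)$ is the same for all solutions $z$, so this term cancels from the Gibbs measure.

Let $\psi_v^{\rm field}$ be the sum of the other terms assigned to $v$. By (7),

$$
\|\psi_v^{\rm field}\|_\infty\le(L_j+1)^2e^{-(j-2)^2}
$$

at internal nodes. At leaves we keep all assigned terms, and $\|\psi_v^{\rm field}\|_\infty\le1$.

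The Gibbs measure therefore projects onto a cascade (1), with uniform $\nu_v,\kappa_v$, leaf weights $\exp\psi_v^{\rm field}$, and

$$
\psi_v=\psi_v^{\rm field}+\psi_v^{\rm round}.
$$

Conditions (C1)–(C3) hold with

$$
H_j=j^2\log2,\qquad \eta_j=O_m\big(4^je^{-(j-2)^2}+2^{-j^2}\big).
$$

Thus $\delta_j=O_m(j^{-2})$, uniformly in $j_0$. Each exposed spin has variance at least $\gamma=\cosh^{-2}1$ under the law $\pi_v$ of its leaf. Choose $j_0$ large enough for condition (d) of Proposition 3, and then choose $\varepsilon_0$ by Lemma 5.

It remains to define the $M_i$, now writing spins as $\pm1$.

* For an exposed spin, take $M_i=\sigma_i$.
* For any other spin in a block at level $j_*$, take the approximation to its conditional mean given by Lemma 5 for that block, truncated to $[-1,1]$.
* For all remaining spins, take $M_i=0$.

Condition (a) is clear. There are $4^{J-j_0}$ exposed spins and $N=O(4^J)$, so (c) holds with some $\varrho>0$ independent of $r$ and $V$.

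Given the assignments of both replicas, the covariance bound shows that $R$ has variance $O(1/N)$. Its conditional mean differs from $\bar R$ by $o(1)$. Indeed, the blocks at level $j_*$ contain a fraction $1-o(1)$ of the spins, because $2^{-j}L_j$ converges, and the average approximation error within them is $O(1/L_{j_*})$. This is (b), and Proposition 3 gives 1RSB.

Finally, suppose that $V$ consists of one-spin terms. Different wires then interact only through equations. Group with each node the spins entering the equations of its gates and of the bends of the connections arriving at them. Each group has $J^{O(1)}$ spins. With the groups fixed, the remaining spins of each wire can be summed or minimized over by a transfer matrix on a strip of width $O(J^2)$. Each resulting factor involves only one node, or a node and its parent. The recursion of Sec. 1 then takes $\exp(J^{O(1)})$ operations, and $J=O(\log N)$. ∎

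## 5 Conclusions

### 5.1 What we have learned

Equilibrium RSB does not imply that optimization, counting or sampling is hard, even when it is required to survive external fields. Nor do two dimensions, finite range and a weak random field of fixed strength suffice to exclude RSB. An argument against RSB in a particular short-range model must use something more about that model.

### 5.2 What remains open

The planar model uses hard constraints with long-range correlations, and we control it along a chosen sequence of squares. We have not obtained the same result for bounded interactions, or for independent identically distributed couplings.

The number of classes is polynomial in Theorem 1 and quasi-polynomial in Theorem 2. We make no claim of extensive barriers between them. Whether an exactly tractable COP can have both stable RSB and extensive barriers is a natural next question. Another is whether trees with $N^{o(1)}$ labels per node can have stable RSB.

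## Appendix A Computations for the cascade

### A.1 Proof of Lemma 1

Replacing $\psi_v$ by zero changes each of $\pi_v$ and $\mu_v^u$ by a factor between $e^{-2\|\psi_v\|_\infty}$ and $e^{2\|\psi_v\|_\infty}$. It therefore changes $\mathbb P_v^s$ by at most $8\eta_j$ in total variation. We may assume $\psi_v=0$, leaving the descendants unchanged.

Condition on the disorder of the children's subtrees, and put $\pi=\bigotimes_i\pi_{v_i}$, a probability on $\mathcal A$. Drop the index $v$ from the table and define

$$
T_{u,c}=\frac{\kappa(c)|\mathcal A|\,\pi(A(u,c))}{U(u,c)},\qquad S_u=\sum_cT_{u,c}^{1/m},\qquad D=\sum_u\nu(u)S_u^m.
$$

By (1), $\pi_v(u)=\nu(u)S_u^m/D$. Given $u$, option $c$ has probability $T_{u,c}^{1/m}/S_u$. A change of variables gives

$$
\mathbb P(T_{u,c}\in dt,\ A(u,c)=a)=\kappa(c)\pi(a)\,\mathbf 1\{t>\kappa(c)|\mathcal A|\pi(a)\}\,\frac{dt}{t^2}.\tag{8}
$$

By (C2), the indicator equals one for $t\ge1$.

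For $n\in\{1,2\}$, draw $n$ independent keys from $\pi_v$, and two independent options for each key. Let $P(a_1,\dots,a_n)$ be the probability, averaged over the table, that for each $i$ the two options for the $i$-th key coincide and the resulting word has $A=a_i$. We claim that

$$
P(a_1,\dots,a_n)\ge\Big(1-\frac CH\Big)\prod_i\pi(a_i),\tag{9}
$$

where $H$ is the entropy of $\nu$. Throughout this subsection, $C$ denotes an absolute constant times $1/(1-m)$.

The claim proves the lemma. Use $n=1$ for $s=1$, and $n=2$ for $s=0$, keeping only the first option for each key in the latter case. The law of the children's keys dominates $1-C/H$ times the required law. Given those keys, the configurations are sampled from the measures $\mu_{v_i}^{\,\cdot}$, which do not involve the table of $v$.

To prove (9), set

$$
\tau(u)=\frac H{\nu(u)},\qquad H'=\sum_u\nu(u)\log\tau(u)=H+\log H.
$$

Fix words $(u_i,c_i)$ with distinct keys. Condition on their entries, with $T_{u_i,c_i}=t_i\in[1,\tau(u_i)]$. By (C1), every other entry keeps its marginal law. We shall use only first moments of those entries.

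Write $S_{u_i}=t_i^{1/m}(1+\epsilon_i)$. Given the table, the probability of choosing each key $u_i$ and then twice the option $c_i$ is

$$
D^{-n}\prod_i\nu(u_i)t_i(1+\epsilon_i)^{m-2}.\tag{10}
$$

Let $\mathcal B$ be the event that some other entry has $T_{u,c}>\tau(u)$. By (8), its conditional probability is at most $\sum_u1/\tau(u)=1/H$. Also, by subadditivity,

$$
\mathbb E\min(1,2\epsilon_i)\le\int_0^\infty\min\big(1,2(t/t_i)^{1/m}\big)\frac{dt}{t^2}\le\frac C{t_i}.
$$

Thus $G=\mathbf 1_{\mathcal B^c}\prod_i(1+\epsilon_i)^{-2}\in[0,1]$ satisfies

$$
\mathbb E(1-G)\le\frac1H+C\sum_i\frac1{t_i}.\tag{11}
$$

On $\mathcal B^c$, subadditivity of $t\mapsto t^m$ gives $D\le D^*$, where

$$
D^*=\sum_i\nu(u_i)t_i+\sum_u\nu(u)\Big[\Big(\sum_{c:\,T_{u,c}\le1}T_{u,c}^{1/m}\Big)^m+\sum_{c:\,1<T_{u,c}\le\tau(u)}T_{u,c}\Big].
$$

The inner sums omit the conditioned entries. Jensen's inequality and (8) give

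$$
\mathbb ED^*\le\sum_i\nu(u_i)t_i+\Big(\frac m{1-m}\Big)^m+H'.\tag{12}
$$

By convexity, $(H'/D^*)^n\ge G':=1+n-nD^*/H'$. Since $G'\le3$,

$$
G\,(H'/D)^n\ge GG'\ge G'-3(1-G).
$$

Combining this with (11) and (12),

$$
\mathbb E\big[G\,(H'/D)^n\big]\ge1-\frac CH-\sum_i\Big(\frac C{t_i}+\frac{2\nu(u_i)t_i}H\Big).\tag{13}
$$

Now integrate (10) over the conditioned entries, using (8), and sum over the words. We find that $P(a_1,\dots,a_n)/\prod_i\pi(a_i)$ is at least the integral of the right side of (13), over distinct keys, against $\theta^{\otimes n}$. Here $\theta$ is the probability measure

$$
\theta(u,c,dt)=\frac{\nu(u)\kappa(c)}{H'}\,\mathbf 1\{1\le t\le\tau(u)\}\,\frac{dt}t.
$$

It satisfies $\int t^{-1}d\theta\le1/H'$ and $\int\nu(u)t\,d\theta\le H/H'\le1$. Since $\log^2\tau\le\tau$ for $\tau\ge1$, the mass of equal keys under $\theta^{\otimes2}$ is

$$
\frac1{H'^2}\sum_u\nu(u)^2\log^2\tau(u)\le\frac H{H'^2}\le\frac1H.
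$$

These three bounds prove (9). ∎

### A.2 Proof of Lemma 2

Since $\eta_J\to0$, we may set $\psi_o=0$. Condition on the children's disorder as above. For $x=(u,c)$, put

$$
p(x)=\nu(u)\kappa(c),\qquad T_x=\frac{p(x)|\mathcal A|\,\pi(A(x))}{U(x)}.
$$

The probability of the word $x$ is proportional to $T_x^{1/m}$. Formula (8) holds with $p(x)$ in place of $\kappa(c)$. Its indicator equals one for $t>2^{-w_J}$, and $\max_xp(x)\to0$.

Fix $n$ and $t_0>0$. By (C1), for large $J$ the $n$-th factorial moment measure of the points $T_x$ on $[t_0,\infty)^n$ is

$$
\Big(\sum_{x_1,\dots,x_n\text{ distinct}}\ \prod_ip(x_i)\Big)\prod_i\frac{dt_i}{t_i^2}.
$$

The prefactor tends to one. By the method of moments, the points in $[t_0,\infty)$ converge to the Poisson process of Sec. 1.1. The smaller points are negligible, since

$$
\mathbb E\sum_{x:\,T_x<t_0}T_x^{1/m}\le\int_0^{t_0}t^{1/m-2}dt\longrightarrow0\quad\text{as }t_0\downarrow0.
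$$

This proves convergence to $\mathrm{PD}(m)$.

The same argument applies to the remaining entries after conditioning on one or two entries. Their sum $\sum T_x^{1/m}$ converges in law to $\mathsf S$. The convergence is uniform in the conditioned words, their entries and the children's disorder, because the moment estimates are.

By (8) and Fatou's lemma, uniformly in $a,a'$,

$$
\frac{\mathbb P(x^1=x^2,\ A(x^1)=a)}{\pi(a)}\ge\int_0^\infty\mathbb E\frac{t^{2/m}}{(t^{1/m}+\mathsf S)^2}\,\frac{dt}{t^2}-o(1),
$$

$$
\frac{\mathbb P(x^1\ne x^2,\ A(x^1)=a,\ A(x^2)=a')}{\pi(a)\pi(a')}\ge\iint\mathbb E\frac{(tt')^{1/m}}{(t^{1/m}+t'^{1/m}+\mathsf S)^2}\,\frac{dt\,dt'}{(tt')^2}-o(1).
$$

By the Mecke formula for Poisson processes, the two integrals equal $\mathbb E\sum_\alpha W_\alpha^2=1-m$ and $\mathbb E\sum_{\alpha\ne\alpha'}W_\alpha W_{\alpha'}=m$. They sum to one, so the lower bounds identify the joint law up to $o(1)$ in total variation. Conditioning on equal or different root words proves the second statement. ∎

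## Appendix B The cluster expansion

We prove Lemma 5. Call a set of sites a *polymer* if it is connected by steps of length at most $2r$. Call two polymers *compatible* if their distance exceeds $2r$.

Expand $e^{-V}=\prod_y(1+(e^{-V_y}-1))$. By Lemma 4(2), $\mathsf E_ze^{-V}$ is the sum, over compatible families of polymers, of the products of the weights

$$
\zeta_z(X)=\mathsf E_z\prod_{y\in X}(e^{-V_y}-1).
$$

For later use, allow complex $V_y$ with $|V_y|\le3\varepsilon_0$. Then $|\zeta_z(X)|\le(e^{3\varepsilon_0}-1)^{|X|}$.

We use the Kotecký–Preiss theorem [22] in the following form. Suppose that, for every polymer $X$,

$$
\sum_{X'\text{ incompatible with }X}|\zeta_z(X')|\,e^{(1+K)|X'|}\le|X|.
$$

Then the logarithm of the partition function is a sum over clusters of polymers. Each term is analytic in the weights of its own polymers. The sum $\Phi_z(X)$ of the terms whose polymers have union $X$ vanishes unless $X$ is a polymer, and satisfies $|\Phi_z(X)|\le e^{-K|X|}$.

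At most $C_r^n$ polymers of size $n$ contain a given site. Hence the hypothesis holds for any prescribed $K$ once $\varepsilon_0$ is small. Since $\operatorname{diam}S(X)\le2r|X|$, a large $K$ gives (7), with $\varphi(X)=e^{-K|X|}$ on polymers and zero otherwise. The weights entering $\Phi_z(X)$ involve only spins in $S(X)$.

Finally, subtract $t\sigma_i$ from $V_y$ and $t'\sigma_{i'}$ from $V_{y'}$, where $y,y'$ are endpoints of the edges carrying these spins and $|t|,|t'|\le\varepsilon_0$. At $t=t'=0$, the mean of $\sigma_i$ and the covariance of $\sigma_i,\sigma_{i'}$ are, respectively,

$$
\sum_{X\ni y}\partial_t\Phi_z(X)\qquad\text{and}\qquad\sum_{X\ni y,y'}\partial_t\partial_{t'}\Phi_z(X).
$$

Cauchy's estimates bound the summands by $\varphi(X)/\varepsilon_0$ and $\varphi(X)/\varepsilon_0^2$. The covariance bound follows from (7). Keeping only the terms with $S(X)\subset\Lambda'$ in the first sum gives the approximation of the mean. ∎
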